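\documentclass{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{The}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem*{Problem}{Problem formulation}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Ex}{Example}
\renewcommand{\i}{\mathbf{i}}
\renewcommand{\j}{\mathbf{j}}
\renewcommand{\k}{\mathbf{k}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Sdet}{Sdet}
\DeclareMathOperator{\Quot}{Quot}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Quaternionic Pole Placement: A General Ackermann Formula
and the Exact Order of Generic Output Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
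We extend quaternionic pole placement from single-input state feedback
to several inputs and to output feedback. For controllable pairs with
independent inputs, we give an Ackermann formula that accepts arbitrary
quaternionic target coefficients, and we determine all assignable Jordan
forms. We then prove that a generic strictly proper quaternionic plant
with $n$ states, $m$ inputs and $p$ outputs can be given every right
spectrum by a quaternionic compensator of order $q$ if and only if
$n\le mp+q(m+p-1)$. The number of freely assignable poles is thus half
of what a count of real parameters suggests. The state-feedback gain is
explicit; the output-feedback result is an existence theorem.
\end{abstract}

\section{Introduction}
Over the quaternions $\HH$, a pole is a similarity class of right
eigenvalues. Such a class is described by two real numbers, whereas each
entry of a feedback gain contains four. This mismatch, together with
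noncommutativity, makes it unclear both how to write a pole-placing gain
and how much feedback is needed. The basic theory of quaternionic systems
goes back to Hazewinkel, Lewis and Martin \cite{HLM}; see \cite{PV} for
stability and \cite{Rodman} for linear algebra.

Our starting point is the work of Sebek \cite{Sebek}, who treats
controllable single-input systems with the full state available. He
assigns any monic quaternionic polynomial $a_d$ by coefficient matching,
and proves the Ackermann formula $K=e_n^\top\mathcal C^{-1}a_d(A)$, with
$\mathcal C$ the controllability matrix, when $a_d$ is \emph{real}. That
formula can therefore place nonreal classes only with even multiplicity.
Observers and polynomial controller design for systems with one input and
one output appear in \cite{SebekObs,SebekPoly}.

Over $\CC$, generic pole placement by output feedback of order $q$ is
governed by the inequality
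\begin{equation}\label{eq:bound}
n\le mp+q(m+p-1);
\end{equation}
see Brockett and Byrnes \cite{BB}, Rosenthal \cite{Rosenthal}, Ravi,
Rosenthal and Wang \cite{RRW}, and the survey \cite{Sottile}. Over $\RR$
this inequality is not sufficient, for instance when $q=0$, $n=mp$ and
$m,p$ are even \cite{EG}. These results do not settle the quaternionic
problem, since a compensator designed for a real or complex
representation of the plant need not be quaternionic.

This note makes three contributions. For controllable pairs with
$\rank B=m$, Theorem~\ref{th:ack} removes both the single-input and the
real-coefficient restrictions from the Ackermann formula, and
Theorem~\ref{th:jordan} determines the assignable Jordan forms. These two
results follow fairly directly from classical constructions. The main
result, Theorem~\ref{th:main}, also removes the need to measure the
state: \eqref{eq:bound} is \emph{necessary and sufficient} for a generic
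quaternionic plant to admit every right spectrum. We are not aware of an
earlier determination of this threshold, even for static output feedback.

For the main proof we compactify the compensators by a Quot scheme, as is
done over $\CC$ in \cite{RR}. The quaternionic compensators form only a
real submanifold, so the complex dimension arguments are unavailable. We
replace them by a cohomological computation and a direct real dimension
count. The former uses a circle action to compare quaternionic with
complex geometry, an idea taken from the work of Feh\'er and Matszangosz
on flag manifolds \cite{FM}.

Sections~II--IV give the preliminaries, the companion form and the
problem. Section~V treats state feedback, Sections~VI and~VII treat
output feedback, and Section~VIII concludes.

\section{Quaternionic Matrices and Polynomials}
\paragraph*{Complex representation}
Columns form right $\HH$-spaces and rows form left $\HH$-spaces. The
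indeterminate $s$ is central. A quaternionic polynomial or rational
matrix is uniquely $X=X_1+X_2\j$ with $X_1,X_2$ complex. Put
\[
\chi(X)=\begin{bmatrix}X_1&X_2\\-\bar X_2&\bar X_1\end{bmatrix},
\]
where the bar conjugates coefficients. The map $\chi$ respects sums and
products. We substitute nonreal values for $s$ only after applying
$\chi$.

\paragraph*{Study determinant}
For square $X$, let $\Sdet X=\det\chi(X)$. If $X$ is polynomial, this is
a real polynomial that is nonnegative on $\RR$. It vanishes at
$s_0\in\RR$ exactly when $X(s_0)$ is singular. We write $f\doteq g$ for
equality up to a nonzero constant factor.

\paragraph*{Right spectrum}
Every $M\in\HH^{n\times n}$ is similar to a complex Jordan matrix $M_J$,
unique up to the order of its blocks, whose diagonal entries
$\lambda_1,\dots,\lambda_n$ have nonnegative imaginary parts
\cite{Rodman}. Then $\chi(M)$ is similar to $M_J\oplus\bar M_J$, and
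\begin{equation}\label{eq:Delta}
\Delta_M:=\Sdet(sI-M)=\prod_{i=1}^n(s-\lambda_i)(s-\bar\lambda_i)
\end{equation}
records the right-eigenvalue classes with their multiplicities. Let
$\mathcal T_n$ be the set of all such products. It consists of the monic
real polynomials of degree $2n$ that are nonnegative on $\RR$.

\paragraph*{Polynomial modules}
Let $X\in\HH[s]^{m\times m}$ with $\Sdet X\ne0$, and let $V$ be the
cokernel of $X$ acting on polynomial columns or on polynomial rows. As a
$\CC[s]$-module, $V$ is the cokernel of $\chi(X)$. Hence, if $F$ denotes
multiplication by $s$ on $V$,
\begin{equation}\label{eq:coker}
2\dim_\HH V=\deg\Sdet X,\qquad \Delta_F\doteq\Sdet X.
\end{equation}

\paragraph*{Genericity}
A property is \emph{generic} if it holds outside a semialgebraic set of
positive real codimension. We use the Tarski--Seidenberg theorem and the
usual rules for dimensions of semialgebraic sets, their images and their
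fibers \cite{BCR}. In particular, a semialgebraic property that holds on
a dense set is generic.

\section{Multi-Input Systems and Companion Form}
Consider the plant
\[
\dot x=Ax+Bu,\qquad y=Cx,
\]
with $A\in\HH^{n\times n}$, $B\in\HH^{n\times m}$, $C\in\HH^{p\times n}$
and $n,m,p\ge1$. Define $r_k$ by
\[
r_1+\dots+r_k=\rank[B,AB,\dots,A^{k-1}B].
\]
The pair $(A,B)$ is controllable if this rank is $n$ for $k=n$. Its
\emph{controllability indices} are $\kappa_i=\#\{k:r_k\ge i\}$ for
$1\le i\le m$. If the pair is controllable and $\rank B=m$, then
$\kappa_1\ge\dots\ge\kappa_m\ge1$ and $\sum\kappa_i=n$.

Let $(A_0,B_0)$ be the real pair consisting of $m$ chains of integrators
of lengths $\kappa_i$, each driven at its last coordinate. Put
$\Lambda=\diag(s^{\kappa_i})$, and let $\Psi$ be the $n\times m$ block
diagonal matrix with blocks $[1,s,\dots,s^{\kappa_i-1}]^\top$. Then
\begin{equation}\label{eq:psi}
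(sI-A_0)\Psi=B_0\Lambda .
\end{equation}
The following is Luenberger's construction \cite{Luenberger}, carried out
over $\HH$.

\begin{Lem}[\emph{Block companion form}]\label{lem:form}
Let $(A,B)$ be controllable with $\rank B=m$. There are rows
$t_1,\dots,t_m\in\HH^{1\times n}$ such that
\begin{enumerate}
\item $t_iA^kB=0$ for $0\le k<\kappa_i-1$;
\item the matrix $\Gamma$ with rows $t_iA^{\kappa_i-1}B$ is invertible;
\item the rows $t_iA^k$, $0\le k<\kappa_i$, listed chain by chain, form
an invertible matrix $T^{-1}$.
\end{enumerate}
If $L$ has rows $t_iA^{\kappa_i}T$, then
\begin{equation}\label{eq:form}
T^{-1}AT=A_0+B_0L,\qquad T^{-1}B=B_0\Gamma .
\end{equation}
\end{Lem}
\begin{proof}
Let $W_k$ be the space of rows $w$ with $wA^jB=0$ for $0\le j<k$, so that
$W_n=0$. The map $w\mapsto wA^{k-1}B$ identifies $W_{k-1}/W_k$ with a
subspace $U_k\subset\HH^{1\times m}$ of dimension $r_k$. We have
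$U_1=\HH^{1\times m}$, and $U_{k+1}\subset U_k$ because
$W_kA\subset W_{k-1}$.

Choose rows $g_1,\dots,g_m$ such that the first $r_k$ form a basis of
$U_k$ for every $k$. Choose $t_i\in W_{\kappa_i-1}$ with
$t_iA^{\kappa_i-1}B=g_i$. This gives 1) and 2). For each $k$, the rows
$t_iA^{\kappa_i-k}$, $i\le r_k$, lie in $W_{k-1}$ and map to
$g_1,\dots,g_{r_k}$. They therefore give a basis of $W_{k-1}/W_k$, which
proves 3). Now \eqref{eq:form} follows row by row.
\end{proof}

\begin{Def}[\emph{Block companion matrix}]
A polynomial matrix is \emph{$\kappa$-monic} if it has the form
$\Phi=\Lambda+Z\Psi$ with $Z\in\HH^{m\times n}$. Its block companion
matrix is $A_\Phi=A_0-B_0Z$.
\end{Def}
For $m=1$ these are the monic quaternionic polynomials of degree $n$ and
their lower companion matrices.

\section{Control Problem: Pole Placement by State and Output Feedback}
A \emph{compensator of order $q\ge0$} is a quaternionic system
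\[
\dot z=Fz+Gy,\qquad u=-Hz-Ky,\qquad z\in\HH^q,
\]
whose realization need not be minimal. The closed-loop matrix is
\[
A_{\rm cl}=\begin{bmatrix}A-BKC&-BH\\GC&F\end{bmatrix}.
\]
Static output feedback is the case $q=0$. State feedback is the case
$q=0$, $C=I$.

\begin{Problem}[\emph{Assignment of the right spectrum}]
Given $(A,B,C)$, $q$ and a target $\varphi\in\mathcal T_{n+q}$, find a
compensator of order $q$ with $\Delta_{A_{\rm cl}}=\varphi$. If one
exists, we call $\varphi$ \emph{assignable}.
\end{Problem}

\section{Ackermann Formula for Quaternionic Targets}
The restriction to real targets disappears when the target coefficients
are placed to the left of the rows $t_i$. For one input this is the
tangential evaluation used by Bolotnikov \cite{Bolotnikov}. For the
formula over $\RR$ and a multi-input version, see \cite{Ackermann,VO}.

\begin{The}[\emph{General Ackermann formula}]\label{th:ack}
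Let $(A,B)$ be controllable with $\rank B=m$. Take $t_i,\Gamma,T$ from
Lemma~\ref{lem:form}, and let $t\in\HH^{m\times n}$ have rows $t_i$. For
every $\kappa$-monic $\Phi=\sum_k\Phi_ks^k$, the gain
\begin{equation}\label{eq:ack}
K=\Gamma^{-1}\sum_k\Phi_k\,tA^k
\end{equation}
satisfies
\[
T^{-1}(A-BK)T=A_\Phi,\qquad \Delta_{A-BK}=\Sdet\Phi .
\]
Every $K\in\HH^{m\times n}$ arises from exactly one such $\Phi$.
\end{The}
\begin{Rem}
For $m=1$ we may take $t=e_n^\top\mathcal C^{-1}$ and $\Gamma=1$. For any
monic $a_d=\sum_{k=0}^n d_ks^k\in\HH[s]$, the gain is then
\[
K=\sum_{k=0}^n d_k\,e_n^\top\mathcal C^{-1}A^k .
\]
If the $d_k$ are real, this is \cite[Theorem~6]{Sebek}. The choice
$a_d=(s-\lambda_1)\cdots(s-\lambda_n)$ assigns the classes of arbitrary
$\lambda_1,\dots,\lambda_n\in\HH$.
\end{Rem}
\begin{proof}
Write $\Phi=\Lambda+Z\Psi$. The definitions of $L$, $T$ and $\Psi$ give
$\sum_k\Phi_ktA^k=(L+Z)T^{-1}$. Thus $Z\mapsto K$ is bijective, and
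\eqref{eq:form} gives $T^{-1}(A-BK)T=A_0-B_0Z$.

Make $\HH^{1\times n}$ a left $\HH[s]$-module by letting $s$ act as right
multiplication by $A_\Phi$. Map $\HH[s]^{1\times m}$ onto it by sending
$e_i^\top$ to the first unit row of chain $i$. For $k<\kappa_i$, the rows
$s^ke_i^\top$ go to the unit rows of that chain, and
$s^{\kappa_i}e_i^\top$ goes to row $i$ of $-Z$. Hence the rows of $\Phi$
go to zero, and we obtain a surjection
\begin{equation}\label{eq:module}
\HH[s]^{1\times m}/\HH[s]^{1\times m}\Phi\longrightarrow\HH^{1\times n}.
\end{equation}
The $n$ classes $s^ke_i^\top$, $k<\kappa_i$, span the left side, since
their span is invariant under $s$ and contains the generators. So
\eqref{eq:module} is an isomorphism. As $\Sdet\Phi$ is monic,
\eqref{eq:coker} completes the proof.
\end{proof}

\begin{Ex}
For the pair studied in \cite{Sebek},
\[
A=\begin{bmatrix}1&\i\\\j&\k\end{bmatrix},\qquad
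B=\begin{bmatrix}1\\\k\end{bmatrix},
\]
one has $t=\frac14[\,1+\i+\j+\k,\ -1+\i-\j+\k\,]$. No real quadratic
encodes the two classes $[-1+\j]$ and $[-2+\k]$. With
$\Phi=(s+1-\j)(s+2-\k)$, formula \eqref{eq:ack} assigns them by
\begin{align*}
K&=(2+\i-2\j-\k)\,t+(3-\j-\k)\,tA+tA^2\\
 &=\tfrac12[\,7+\i-3\j+5\k,\ -5+\i+\j-\k\,].
\end{align*}
\end{Ex}

We next determine the possible closed loops up to similarity. For
$M\in\HH^{n\times n}$, let $\nu_1(\lambda)\ge\nu_2(\lambda)\ge\cdots$ be
the sizes of the blocks of $M_J$ at $\lambda$, padded with zeros. Put
\[
\delta_i=\sum_{\lambda\in\RR}\nu_i(\lambda)
+\sum_{\operatorname{Im}\lambda>0}
\bigl(\nu_{2i-1}(\lambda)+\nu_{2i}(\lambda)\bigr).
\]

\begin{The}[\emph{Assignable Jordan forms}]\label{th:jordan}
Let $(A,B)$ be controllable with $\rank B=m$. Some $A-BK$ is similar to
$M$ if and only if
\begin{equation}\label{eq:maj}
\delta_1+\dots+\delta_j\ge\kappa_1+\dots+\kappa_j,\qquad 1\le j\le m.
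\end{equation}
\end{The}
\begin{Rem}
For $m=1$ this is the known description of cyclic quaternionic matrices:
one block per real class and at most two per nonreal class
\cite{Bolotnikov}.
\end{Rem}
\begin{proof}
\emph{Step 1: Necessity.} By Theorem~\ref{th:ack}, we may assume
$M=A_\Phi$. Let $V_j$ be the submodule of \eqref{eq:module} generated by
$e_1^\top,\dots,e_j^\top$. The quotient by $V_j$ is spanned by the
$s^ke_i^\top$ with $i>j$ and $k<\kappa_i$. Hence
$\dim_\HH V_j\ge\kappa_1+\dots+\kappa_j$.

As a $\CC[s]$-module, $V_j$ has $2j$ generators. Its primary component at
any complex number therefore has dimension at most the sum of the $2j$
largest block sizes of $M_J\oplus\bar M_J$ at that number. Summing gives
$\dim_\CC V_j\le2(\delta_1+\dots+\delta_j)$, and \eqref{eq:maj} follows.

\emph{Step 2: Sufficiency.} Define complex polynomials
\[
f_i=\prod_{\lambda\in\RR}(s-\lambda)^{\nu_i(\lambda)}
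\!\!\prod_{\operatorname{Im}\lambda>0}\!\!
(s-\lambda)^{\nu_{2i-1}(\lambda)}(s-\bar\lambda)^{\nu_{2i}(\lambda)}.
\]
Then $f_{i+1}$ divides $f_i$ and $\deg f_i=\delta_i$. Since
$\sum\delta_i=n$, equality holds in \eqref{eq:maj} for $j=m$, and $f_i=1$
for $i>m$. Rosenbrock's theorem \cite{Rosenbrock,Kailath} states that any
monic divisibility chain whose degrees satisfy \eqref{eq:maj}, with
equality for $j=m$, can be assigned as the invariant factors of a complex
controllable pair with indices $\kappa$. Apply it to $(A_0,B_0)$ to
obtain a complex $Z$. Conjugation by $\j I$ turns a Jordan block at
$\bar\lambda$ into one at $\lambda$, so $A_0-B_0Z$ is similar to $M$ over
$\HH$. Use \eqref{eq:ack} with $\Phi=\Lambda+Z\Psi$.
\end{proof}

\section{Compensators and Polynomial Matrices}
From now on, write
\[
\ell=m+p,\qquad d=mp+q\ell,\qquad n_q=mp+q(\ell-1).
\]
Thus \eqref{eq:bound} reads $n\le n_q$, or equivalently $n+q\le d$. To a
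plant written in the form \eqref{eq:form} we attach the \emph{plant
matrix}
\begin{equation}\label{eq:P}
P=\begin{bmatrix}D\\N\end{bmatrix}
=\begin{bmatrix}\Gamma^{-1}(\Lambda-L\Psi)\\CT\Psi\end{bmatrix}.
\end{equation}
By \eqref{eq:psi}, $C(sI-A)^{-1}B=ND^{-1}$. Theorem~\ref{th:ack} with
$K=0$ gives $\Sdet D\doteq\Delta_A$.

Let $\mathcal P_\kappa$ be the space of all matrices in
$\HH[s]^{\ell\times m}$ whose $j$th column has degree at most $\kappa_j$.
Let $P_\infty$ collect the coefficients of $s^{\kappa_j}$ in these
columns. The matrix \eqref{eq:P} lies in $\mathcal P_\kappa$ and has
$P_\infty=\left[\begin{smallmatrix}\Gamma^{-1}\\0\end{smallmatrix}\right]$.

\begin{Def}[\emph{Compensator matrix}]
A \emph{compensator matrix of order $q$} is a matrix
$Q\in\HH[s]^{m\times\ell}$, together with integers $\mu_i\ge0$ of sum
$q$, such that row $i$ has degree at most $\mu_i$ and $\chi(Q)$ has rank
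$2m$ over $\CC(s)$. Let $Q_\infty$ collect the coefficients of
$s^{\mu_i}$ in these rows. We call $Q$ \emph{minimal} if
$\rank Q_\infty=m$ and $Q$ has a polynomial right inverse. The
\emph{Pl\"ucker point} of $Q$ is the tuple of maximal minors of
$\chi(Q)$, taken up to a nonzero complex factor.
\end{Def}

\begin{Lem}[\emph{Reduction}]\label{lem:red}
Every compensator matrix of order $q$ factors as $Q=RQ'$, where $Q'$ is
minimal of some order $q'\le q$, $R\in\HH[s]^{m\times m}$, and $\Sdet R$
is nonzero of degree at most $2(q-q')$. In particular, $R$ is singular at
no more than $q-q'$ real points.
\end{Lem}
\begin{proof}
The Euclidean algorithm on columns gives $QU=[R\ \ 0]$ with $U$
unimodular. Let $Q'$ consist of the first $m$ rows of $U^{-1}$; it is
right invertible. If its leading row coefficients are dependent, a
unimodular row operation lowers one row degree. After finitely many such
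operations, absorbed into $R$, the matrix $Q'$ is minimal.

Some maximal minor of $\chi(Q')$ then has degree $2q'$, while those of
$\chi(Q)$ have degree at most $2q$. This bounds $\deg\Sdet R$. Its real
zeros have even multiplicity, which gives the last claim.
\end{proof}
The factorization also shows that $Q$ is right invertible exactly when
$\chi(Q)$ has full rank at every complex point. Minimality is therefore a
semialgebraic condition.

\begin{Lem}[\emph{Closed-loop polynomial}]\label{lem:cl}
A target $\varphi\in\mathcal T_{n+q}$ is assignable for the plant
\eqref{eq:P} if and only if $\Sdet(QP)\doteq\varphi$ for some compensator
matrix $Q$ of order $q$.
\end{Lem}
\begin{proof}
For a compensator with transfer matrix $\Theta=K+H(sI-F)^{-1}G$, Schur
complements in the complex representation give
\[
\Delta_{A_{\rm cl}}=\Delta_A\Delta_F\Sdet(I+\Theta ND^{-1}).
\]
Consequently $\Delta_{A_{\rm cl}}\doteq\Sdet([X\ Y]P)$ whenever
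\begin{equation}\label{eq:match}
\Theta=X^{-1}Y,\qquad \Sdet X\doteq\Delta_F .
\end{equation}

Suppose $Q=[X\ Y]$ satisfies $\Sdet(QP)\doteq\varphi$. The coefficient of
$s^{2(n+q)}$ in $\Sdet(QP)$ is
$\Sdet(Q_\infty P_\infty)=\Sdet(X_\infty\Gamma^{-1})$. So $X_\infty$ is
invertible, $X^{-1}Y$ is proper, and $\deg\Sdet X=2q$. We use Fuhrmann's
shift realization \cite{Fuhrmann} on $\HH[s]^m/X\HH[s]^m$, which has
dimension $q$ by \eqref{eq:coker}. Let $F$ be multiplication by $s$, let
$Gy$ be the class of $Yy$, and let $H$ send the class of $f$ to the
coefficient of $s^{-1}$ in the expansion of $X^{-1}f$ at infinity. Then
$HF^kG$ is the coefficient of $s^{-k-1}$ in $X^{-1}Y$. With
$K=X_\infty^{-1}Y_\infty$, this and \eqref{eq:coker} give
\eqref{eq:match}.

Conversely, let a compensator of order $q$ be given. Applying
Lemma~\ref{lem:red} to $[\Delta_FI\ \ \Delta_F\Theta]$ yields a minimal
$[X\ Y]$ of some order $q'$ with $\Theta=X^{-1}Y$. Since
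$Y_\infty=X_\infty K$, the matrix $X_\infty$ is invertible and
$\deg\Sdet X=2q'$. The fraction $\chi(X)^{-1}\chi(Y)$ is left coprime, so
by complex realization theory \cite{Kailath}, $\Sdet X$ divides
$\Delta_F$. The quotient is nonnegative on $\RR$, and hence equals
$\Sdet f$ for some $f\in\CC[s]$ of degree $q-q'$. Multiplying the first
row of $[X\ Y]$ on the left by $f$ gives a compensator matrix of order
$q$ that satisfies \eqref{eq:match}.
\end{proof}

The next theorem supplies the compensators.

\begin{The}[\emph{Solvability of $d$ determinantal conditions}]
\label{th:top}
The Pl\"ucker points of the compensator matrices of order $q$ form a
compact set. For any $\lambda_1,\dots,\lambda_d\in\CC$ and any
$\Pi_1,\dots,\Pi_d\in\CC^{2\ell\times2m}$, some compensator matrix $Q$ of
order $q$ satisfies
\begin{equation}\label{eq:inc}
\det\bigl(\chi(Q)(\lambda_i)\,\Pi_i\bigr)=0,\qquad i=1,\dots,d.
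\end{equation}
\end{The}

We use two published results. Cohomology has rational coefficients.

\paragraph*{Quot schemes \cite{Stromme}}
For $0<r<k$ and $e\ge0$, the subsheaves $S\subset\cO^k$ of rank $r$ and
degree $-e$ on $\mathbb P^1(\CC)$ form a smooth irreducible projective
variety $\Quot(k,r,e)$ of dimension $r(k-r)+ke$. Its tangent space at $S$
is $\operatorname{Hom}(S,\cO^k/S)$. The universal subsheaf on
$\Quot\times\mathbb P^1$ is locally free.

\paragraph*{Localization \cite{AB}}
If a circle acts smoothly on a closed oriented manifold $\cM$ with fixed
submanifold $\cF$, every equivariant class $\eta$ satisfies
$\int_\cM\eta=\int_\cF\eta|_\cF/\mathrm e$, where $\mathrm e$ is the
equivariant Euler class of the normal bundle of $\cF$.

\begin{proof}[Proof of Theorem~\ref{th:top}]
\emph{Step 1: A closed manifold of compensators.}
Identify the quaternionic row $v_1+v_2\j$ with the complex row
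$(v_1,v_2)$. Left multiplication by $\j$ becomes the antilinear map
\[
J(v_1,v_2)=(-\bar v_2,\bar v_1),\qquad J^2=-1 .
\]
It acts on $\cO^{2\ell}$, covering complex conjugation of $\mathbb P^1$.
Thus $S\mapsto JS$ is an antiholomorphic involution of
$\Quot(2\ell,2m,2q)$, a variety of complex dimension $4d$. Its fixed set
$\cM$ is a closed smooth manifold of real dimension $4d$.

The rows of $\chi(Q)$ are the rows of $Q$ and their images under $J$. So
every compensator matrix of order $q$ defines a point of $\cM$, namely
the image of
\[
\chi(Q):\ \textstyle\bigoplus_i\cO(-\mu_i)^2\longrightarrow\cO^{2\ell}.
\]
Every $S\in\cM$ arises in this way. Indeed, $S$ is a sum of line bundles,
so $\bigoplus_kH^0(S(k))$ is a free graded module over the homogeneous
coordinate ring. The map $J$ makes each graded piece an $\HH$-space, and
the part generated from lower degrees is an $\HH$-subspace. Choosing
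$\HH$-bases of complements gives a homogeneous basis of the module
consisting of $m$ pairs $v,Jv$. The $m$ rows $v$ have nonnegative degrees
of sum $q$, and they form $Q$.

Taking maximal minors defines a morphism from the Quot scheme to a
projective space. The set of Pl\"ucker points is the image of $\cM$, and
is therefore compact.

\emph{Step 2: $\cM$ is orientable.}
Put $\mathcal G=\cO^{2\ell}/S$. The dual $S^\vee$ is a sum of line
bundles of nonnegative degree, so it has the natural resolution
\[
0\to H^0(S^\vee(-1))\otimes\cO(-1)\to H^0(S^\vee)\otimes\cO
\to S^\vee\to0 .
\]
This sequence splits locally and stays exact after tensoring with
$\mathcal G$. Moreover $H^1(\mathcal G(-1))=0$, because $\mathcal G(-1)$
is a quotient of $\cO(-1)^{2\ell}$. Taking sections gives the exact
sequence
\begin{multline*}
0\to H^0(S^\vee(-1))\otimes H^0(\mathcal G(-1))\\
\to H^0(S^\vee)\otimes H^0(\mathcal G)
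\to\operatorname{Hom}(S,\mathcal G)\to0 .
\end{multline*}
The four spaces $H^0$ form vector bundles as $S$ varies, since the
corresponding $H^1$ vanish. Over $\cM$, each inherits an antilinear map
$J$ with $J^2=-1$ and is thus a quaternionic bundle. The involutions
$J\otimes J$ are compatible with the sequence. On the last term they
induce $\psi\mapsto J\psi J^{-1}$, whose fixed space is $T_S\cM$.

Taking fixed parts presents $T\cM$ as a quotient of one real bundle by
another. Each of the two has a structure group of the form
$GL_a(\HH)\times GL_b(\HH)$, which is connected. Both are therefore
orientable, and so is $T\cM$.

\emph{Step 3: A nonzero characteristic number.}
For $\lambda\in\CC$, let $\mathcal E_\lambda$ be the dual of the
restriction of the universal subsheaf to $\cM\times\{\lambda\}$. These
complex bundles of rank $2m$ are topologically isomorphic, since $\CC$ is
connected. Let $c\in H^4(\cM)$ be their common second Chern class. We
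claim that $c^d\ne0$.

The circle action $(v_1,v_2)\mapsto(\zeta v_1,\zeta^{-1}v_2)$,
$|\zeta|=1$, commutes with $J$. It therefore acts on $\cM$ and on
$\mathcal E_0$. A fixed sheaf splits into its two weight components,
which $J$ exchanges, so it has the form $S_1\oplus\bar S_1$. Hence the
fixed set is
\[
\cF\cong\Quot(\ell,m,q),
\]
which is connected and has real dimension $2d$. Over $\cF$ we have
$\mathcal E_0=E\oplus\bar E$, with opposite weights $\pm1$, where $E$ is
the dual of the fiber of $S_1$ at $0$.

The line bundle $\det E$ is the pullback of the hyperplane bundle under
the morphism that sends $S_1$ to its maximal minors. That morphism is
injective on the nonempty open set of subbundles $S_1\subset\cO^\ell$.
Consequently
\begin{equation}\label{eq:deg}
\int_\cF c_1(E)^d>0 .
\end{equation}
(This is the degree computed in \cite{RRW}.)

Let $x_1,\dots,x_m$ be the Chern roots of $E$, and let $\xi$ be the
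degree-two equivariant class of the weight on $E$. The equivariant Chern
roots of $\mathcal E_0|_\cF$ are $\pm(x_j+\xi)$. The class
$\tilde c=c_2^{\rm eq}(\mathcal E_0)+m\xi^2$ is an equivariant extension
of $c$, and
\[
\tilde c|_\cF=m\xi^2-\sum_j(x_j+\xi)^2=-2\xi c_1(E)-\sum_jx_j^2 .
\]
Since $\dim_\RR\cF=2d$, it follows that
$\tilde c^{\,d}|_\cF=(-2\xi)^dc_1(E)^d$. The normal bundle has real rank
$2d$ and nonzero weights. Its equivariant Euler class is therefore
$w\xi^d$, with $w\ne0$, plus terms of positive degree on $\cF$.
Localization and \eqref{eq:deg} give
\[
\int_\cM c^d=\frac{(-2)^d}{w}\int_\cF c_1(E)^d\ne0 .
\]

\emph{Step 4: A common solution.}
The map $S\to\cO^{2\ell}$ at $\lambda_i$, followed by right
multiplication by $\Pi_i$, sends $\mathcal E_{\lambda_i}^\vee$ to the
trivial bundle of rank $2m$. It is an isomorphism exactly on the open set
$\mathcal U_i\subset\cM$ where the $i$th equation of \eqref{eq:inc}
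fails. So $c$ vanishes on $\mathcal U_i$ and lifts to
$H^4(\cM,\mathcal U_i)$. If the sets $\mathcal U_i$ covered $\cM$, then
$c^d$ would lift to $H^{4d}(\cM,\cM)=0$, contrary to Step~3.
\end{proof}

\section{Quaternionic Pole Placement via Output Feedback}
\begin{The}[\emph{Exact threshold for generic plants}]\label{th:main}
Let $n,m,p\ge1$ and $q\ge0$.
\begin{enumerate}
\item If $n\le mp+q(m+p-1)$, then for a generic quaternionic plant
$(A,B,C)$, every $\varphi\in\mathcal T_{n+q}$ is assignable by a
compensator of order $q$.
\item If $n>mp+q(m+p-1)$, fix any distinct real numbers
$s_1,\dots,s_{n+q}$. For a generic quaternionic plant, there is a
neighborhood of $\prod_i(s-s_i)^2$ in $\mathcal T_{n+q}$ in which no
target is assignable by a compensator of order $q$.
\end{enumerate}
\end{The}
\begin{Rem}
In 1), one generic set of plants serves for all targets, including those
with real or repeated classes. In 2), the neighborhood contains an open
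set of targets with only nonreal classes. Compensators of order $q$ have
$4d$ real parameters up to a change of state coordinates, and targets
have $2(n+q)$. Counting would thus suggest $n+q\le2d$, whereas the true
condition is $n+q\le d$.
\end{Rem}

Theorem~\ref{th:top} alone does not place poles, because its solution
might satisfy $\Sdet(QP)\equiv0$. This is the degeneracy known from the
complex theory \cite{BB,Rosenthal}. The next two lemmas exclude it for
generic plants and also yield the negative part of the theorem.

\begin{Lem}[\emph{Singularity at prescribed real points}]\label{lem:codim}
Let $a_1,\dots,a_m\ge-1$ and $b_1,\dots,b_m\ge0$ be integers. Let
$V(a,b)$ be the space of $W\in\HH[s]^{m\times m}$ with
$\deg W_{ij}\le b_i+a_j$, where the bound $-1$ means that the entry is
zero. Put $\alpha=\min a_j$, $\rho=\#\{j:a_j=\alpha\}$,
$\beta=\#\{i:b_i\ge1\}$, and
\[
g(a)=m(\alpha+1)-\rho+\beta+1 .
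\]
The matrices that are singular at $h$ given distinct real points form a
subset of $V(a,b)$ of real codimension at least $4\min\{h,g(a)\}$.
\end{Lem}
\begin{proof}
We use induction on $h$, the case $h=0$ being trivial. Let $s_0$ be one
of the points, and let $W(s_0)v=0$ with $0\ne v\in\HH^m$. Among the
indices with $v_j\ne0$, choose one with $a_j$ largest, and scale $v$ so
that $v_j=1$. It suffices to treat each $j$ separately. Put
$\tau=\#\{l:a_l>a_j\}$. Then $v$ ranges over an affine space of real
dimension $4(m-1-\tau)$.

Suppose $a_j=-1$. Then $\alpha=-1$ and $m-\tau=\rho$. For fixed $v$, the
equation $W(s_0)v=0$ imposes $4\beta$ independent real linear conditions,
because $W_{ij}$ has a free constant term whenever $b_i\ge1$. The
codimension is thus at least $4(\beta-\rho+1)=4g(a)$.

Suppose $a_j\ge0$. Replace column $j$ of $W$ by $W(s)v/(s-s_0)$. The
resulting matrix $W'$ lies in $V(a',b)$, where $a'$ is $a$ with $a_j$
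lowered by one. It is singular at the other $h-1$ points, and $W$ is a
polynomial function of $(v,W')$. Since
$\dim_\RR V(a',b)=\dim_\RR V(a,b)-4m$, induction bounds the codimension
below by
\[
4\bigl(1+\tau+\min\{h-1,g(a')\}\bigr).
\]
It remains to check that $g(a)\le g(a')+1+\tau$. If $a_j>\alpha$, then
$\alpha$ is unchanged and $\rho$ grows by at most one. If $a_j=\alpha$,
then $g(a')=m\alpha+\beta$ and $\tau=m-\rho$, so equality holds.
\end{proof}

\begin{Lem}[\emph{More than $d$ conditions}]\label{lem:count}
Assume $n\ge m$ and $n\ge mq$. Let $h,r\ge0$ satisfy
\[
h\le n+q+1,\qquad h+r>d,
\]
and fix distinct real numbers $s_1,\dots,s_h,\theta_1,\dots,\theta_r$.
Every plant in some dense set has a plant matrix $P$ for which there are
$P_1,\dots,P_r\in\HH^{\ell\times m}$ with the following property: no
compensator matrix $Q$ of order $q$ makes all the matrices
\begin{equation}\label{eq:list}
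Q(s_i)P(s_i)\ \ (i\le h),\qquad Q(\theta_l)P_l\ \ (l\le r)
\end{equation}
singular.
\end{Lem}
\begin{proof}
Let $\kappa$ be the partition of $n$ into $m$ parts that differ by at
most one. Then $\kappa_j\ge\max\{1,q\}$. Call the data
\[
(P,P_1,\dots,P_r)\in\mathcal D
:=\mathcal P_\kappa\times(\HH^{\ell\times m})^r
\]
\emph{bad} if such a $Q$ exists. Bad data form a semialgebraic set. In
Steps~1--3 we show that it has positive codimension.

By Lemma~\ref{lem:red}, bad data admit a \emph{minimal} $Q$ of some order
$q'\le q$ for which all but at most $q-q'$ of the matrices
\eqref{eq:list} are singular. There are finitely many choices of $q'$, of
the row degrees $\mu_i$ and of the omitted matrices, so we fix them. Say
that $h_0$ matrices of the first kind and $r_0$ of the second are
omitted, with $h_0+r_0\le q-q'$. Put
\[
\mu_*=\min_i\mu_i,\qquad \omega=\sum_i\min\{\mu_i,\mu_*+1\}\le q' .
\]

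\emph{Step 1: The conditions imposed by one $Q$.}
We claim that $P\mapsto QP$ maps $\mathcal P_\kappa$ onto the space of
matrices whose $(i,j)$ entry has degree at most $\mu_i+\kappa_j$. After a
constant invertible column operation, we may write $Q=[X\ Y]$ with
$X_\infty$ invertible. The module $\HH[s]^m/X\HH[s]^m$ has dimension
$q'$. It is generated by the columns of $Y$, because $Q$ is right
invertible. The spans of $Y,sY,\dots,s^kY$ grow strictly until they fill
it, so every polynomial column can be written as $f=Xf_1+Yf_2$ with
$\deg f_2<q'\le\kappa_j$. If the $i$th entry of $f$ has degree at most
$\mu_i+\kappa_j$ for each $i$, the same holds for $Xf_1$. Invertibility
of $X_\infty$ then forces $\deg f_1\le\kappa_j$, which proves the claim.

Apply Lemma~\ref{lem:codim} with $a_j=\kappa_j+\mu_*$ and
$b_i=\mu_i-\mu_*$. The $a_j$ differ by at most one, so
$m(\alpha+1)-\rho=\sum a_j=n+m\mu_*$. Also $m\mu_*+\beta=\omega$. Hence
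$g(a)=n+\omega+1$.

Each $Q(\theta_l)$ has rank $m$, so singularity of $Q(\theta_l)P_l$ is a
condition of codimension at least $4$ on $P_l$, by Lemma~\ref{lem:codim}
with $a=b=0$. For fixed $Q$, the data therefore have codimension at least
$4e$ in $\mathcal D$, where
\[
e=\min\{h-h_0,\ n+\omega+1\}+r-r_0 .
\]

\emph{Step 2: The freedom in $Q$.}
The minimal $Q$ with row degrees $\mu_i$ form a semialgebraic set of
dimension at most $4\ell(q'+m)$. Consider the polynomial matrices $U$
with $\deg U_{ij}\le\mu_i-\mu_j$, where a negative bound means a zero
entry. They are block triangular with constant diagonal blocks. Those with
invertible diagonal blocks form a group of unimodular matrices, which acts
freely by $Q\mapsto UQ$ and preserves all our conditions. Writing
$x_+=\max\{x,0\}$, one quarter of its dimension is
\begin{align*}
\sum_{i,j}(\mu_i-\mu_j+1)_+&=m^2+\sum_{i,j}(\mu_i-\mu_j-1)_+\\
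&\ge m^2+q'-\omega .
\end{align*}
For the inequality, keep only the terms with one fixed $j$ such that
$\mu_j=\mu_*$.

Now project the set of pairs $(Q,\text{data})$ that satisfy the
conditions to $\mathcal D$. Every nonempty fiber contains an orbit of
this group, and
\[
\ell(q'+m)-(m^2+q'-\omega)=n_{q'}+\omega .
\]
The image thus has codimension at least $4(e-n_{q'}-\omega)$.

\emph{Step 3: The codimension is positive.}
We check both terms of the minimum in $e$. First,
\[
h-h_0+r-r_0>d-(q-q')=n_q+q'\ge n_{q'}+\omega .
\]
Second, $n+1+r\ge h+r-q>n_q$, and therefore
\[
n+\omega+1+r-r_0>n_q-(q-q')+\omega\ge n_{q'}+\omega .
\]
Hence $e>n_{q'}+\omega$.

\emph{Step 4: Return to state space.}
Let $\mathcal B$ be the set of $P\in\mathcal P_\kappa$ for which every
choice of $P_1,\dots,P_r$ gives bad data. By Steps~1--3, it has empty
interior. It is invariant under left multiplication by $GL_\ell(\HH)$,
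and this group acts transitively on the matrices $P_\infty$ of rank $m$.
So $\mathcal B$ also has empty interior in each affine subspace on which
$P_\infty$ has a fixed value of rank $m$. Otherwise the translates of a
relatively open subset would fill an open subset of $\mathcal P_\kappa$.

For a dense set of plants, the first $n$ columns of $[B,AB,\dots]$ are
independent, since their Study determinant is a nonzero real polynomial
in the components of $A$ and $B$. Such a plant has indices $\kappa$ and a
form \eqref{eq:form}. Keep $T$ and $\Gamma$ fixed, and vary $L$ and $C$.
The matrix \eqref{eq:P} then runs through one of the affine subspaces
above, so an arbitrarily small change of the plant gives
$P\notin\mathcal B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The conclusions of 1) and 2) are semialgebraic properties of $(A,B,C)$,
so it suffices to prove each for a dense set of plants. By the
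Cauchy--Binet formula, $\Sdet(QP)$ and $\Sdet(Q(\theta_l)P_l)$ depend
linearly on the maximal minors of $\chi(Q)$. Thus
\[
\pi(Q)=[\Sdet(QP)]
\]
is a continuous function of the Pl\"ucker point wherever
$\Sdet(QP)\not\equiv0$. Its values lie in the projective space of
polynomials of degree at most $2(n+q)$.

\emph{Step 1: Reductions for 1).}
If $n<m$, use only $n$ of the inputs; inequality \eqref{eq:bound} remains
true. We may also take $q$ to be the least order satisfying
\eqref{eq:bound}, since further poles can be supplied by decoupled
compensator states. If this order is positive, then $n>n_{q-1}\ge mq$. So
we may assume $n\ge m$ and $n\ge mq$.

\emph{Step 2: Proof of 1).}
Take a plant and matrices $P_l$ from Lemma~\ref{lem:count}, with
$h=n+q+1$ and $r=d-n-q$. Let $\mathcal K$ be the set of Pl\"ucker points
of those $Q$ of order $q$ for which all $Q(\theta_l)P_l$ are singular. It
is compact by Theorem~\ref{th:top}. By Lemma~\ref{lem:count}, $\pi$ is
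defined on all of $\mathcal K$, so $\pi(\mathcal K)$ is compact.

Let $\varphi=\prod_{i=1}^{n+q}(s-\lambda_i)(s-\bar\lambda_i)$, with
distinct $\lambda_i$ in the open upper half-plane. Apply
Theorem~\ref{th:top} to the $n+q$ pairs $(\lambda_i,\chi(P)(\lambda_i))$
and the $r$ pairs $(\theta_l,\chi(P_l))$. We obtain a point of
$\mathcal K$ at which $\Sdet(QP)$ vanishes at every $\lambda_i$. This
polynomial is real, nonzero and of degree at most $2(n+q)$. Hence
$\Sdet(QP)\doteq\varphi$.

Such targets are dense in $\mathcal T_{n+q}$, so $\pi(\mathcal K)$
contains $[\varphi]$ for every $\varphi\in\mathcal T_{n+q}$. By
Lemma~\ref{lem:cl}, every target is assignable.

\emph{Step 3: Proof of 2).}
Here $n>n_q\ge m(q+1)$ and $n+q>d$. Take a plant from
Lemma~\ref{lem:count}, with $h=n+q$, $r=0$ and the given points $s_i$.
For no $Q$ of order $q$ does $\Sdet(QP)$ vanish at all the $s_i$.
Therefore $\pi$ is defined at every Pl\"ucker point, and its compact
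image omits $[\prod_i(s-s_i)^2]$. The image then omits a neighborhood of
this point, and Lemma~\ref{lem:cl} finishes the proof.
\end{proof}

\begin{Rem}
Step~2 with $r=0$ also gives a criterion for an individual plant. If
$(A,B)$ is controllable, $\rank B=m$, $n=n_q$, and
$\Sdet(QP)\not\equiv0$ for all $Q$ of order $q$, then every target is
assignable. The setting of \cite{Sebek} is the case $m=1$, $p=n$, $C=I$,
$q=0$. There the $n+1$ entries of $P$ are left independent over $\HH$, so
the criterion holds for every controllable pair.
\end{Rem}

\begin{Ex}
Let $m=p=2$, so that the condition is $n\le4+3q$. For a generic
quaternionic plant with four states, static gains assign every right
spectrum, although the corresponding statement over $\RR$ is false
\cite{EG}. With five states, a static gain has $16$ real parameters
against $10$ in the target, yet an open set of stable targets is
generically out of reach. One compensator state is then enough, and it
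remains enough up to $n=7$.
\end{Ex}

\section{Conclusion}
For controllable quaternionic pairs with independent inputs, one
Ackermann formula covers all quaternionic targets, and the inequalities
\eqref{eq:maj} describe all closed-loop Jordan forms. For generic plants,
output feedback of order $q$ assigns every right spectrum exactly when
$n\le mp+q(m+p-1)$.

The output-feedback proof gives no formula for the compensator. It also
leaves open the least order needed for stabilization alone.

\end{document}
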